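# When Does Median Anchored Clipping Converge? The Smallest Safe Threshold and the Critical Condition Number $3+2\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median anchored clipping (MAC) protects over-the-air federated learning from heavy-tailed interference by clipping each entry of the received gradient around the median of all entries. Its existing analysis is approximate, and it requires a threshold $C$ larger than the gradient norm bound $G$. We determine how small the threshold can be. For $d$ parameters, stable interference of scale $\tau$, and $G$ above a constant multiple of $\tau$, the smallest safe threshold has order $\min\{G/\sqrt d,\ G^2/(d\tau)\}$. Above this order, MAC converges on non-convex losses at rate $K^{-1/2}$ in $K$ rounds. Below it, MAC can drive a convex loss to infinity. For strongly convex losses with no gradient bound, we find a sharp transition at condition number $3+2\sqrt2$ in high dimension. Below this value, every sufficiently small threshold gives convergence from every initial model. Above it, there are quadratic losses on which the anchor causes exponential growth for every threshold and learning rate.

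## I. Introduction

Federated learning (FL) trains a shared model on data that stay with the clients [1]. In over-the-air (OTA) FL, the clients transmit simultaneously and the channel adds their gradients. The channel also adds interference, which may have infinite variance and then slows training [2].

Li et al. [3] proposed median anchored clipping (MAC) as a remedy. The server subtracts the median entry of the received vector, clips every entry at a threshold $C$, and adds the median back. Their experiments show little sensitivity to $C$. Their analysis, however, replaces the median by a mean and assumes $C>\sqrt2G$, where $G$ bounds the norm of the whole gradient. At such a threshold, no noiseless gradient is ever clipped.

Clipping around zero is well understood under symmetric noise. Building on Polyak and Tsypkin [4], Jakovetić et al. [5] proved that entrywise clipping converges on smooth strongly convex losses for every threshold and condition number. Armacki et al. [6] obtained sharp non-convex rates. These heavy-tailed guarantees concern bounded maps that act entrywise or radially. MAC is unbounded and acts in neither way.

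Other methods center the clipping at a previous aggregate [7] or an independent pilot estimate [8]. The anchor of MAC instead mixes different coordinates of one gradient. Boudou et al. [9] showed that non-affine aggregation rules do not preserve monotonicity, but this does not decide whether a given rule converges.

We therefore ask when the anchor itself can prevent convergence. The paper makes three contributions.

- We prove non-convex convergence whenever $G^2\lesssim dC(C+\tau)$, without approximating the median. This lowers the threshold required in [3] by a factor of order at least $\sqrt d$.
- We show that this condition is necessary up to constants once $G\gtrsim\tau$. In particular, stronger interference makes smaller thresholds safe.
- We identify $3+2\sqrt2$ as the condition number at which global convergence of MAC becomes impossible in high dimension, for all tail indices $1<\alpha<2$.

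## II. System Model

### A. Setting

A server and $N$ clients minimize the average $f:\mathbb R^d\to\mathbb R$ of the local losses. We take $d=2n+1$ odd, so that the median $\operatorname{med}(x)$ is an entry of $x$. We write $\operatorname{avg}$ for an average over indices, $\bar x=\operatorname{avg}_i x_i$, and $\mathbf 1$ for the all-ones vector.

### B. Over-the-Air Training With MAC

As in the analysis of [3], all fading gains are set to their mean, one. Round $k$ performs

$$
w_{k+1}=w_k-\eta_k\Psi\big(\nabla f(w_k)+\xi_k\big),\tag{1}
$$

$$
\Psi(g)=\operatorname{med}(g)\mathbf 1+\operatorname{clip}_C\big(g-\operatorname{med}(g)\mathbf 1\big),\tag{2}
$$

where $\operatorname{clip}_C$ projects each entry onto $[-C,C]$. The entries of the vectors $\xi_k$ are independent and symmetric $\alpha$-stable, with characteristic function $e^{-|\tau t|^\alpha}$ and $1<\alpha<2$. Constants, including those hidden in $\lesssim$, depend only on $\alpha$ unless a subscript or the text says otherwise.

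### C. Instability Caused by the Anchor

Entrywise clipping preserves the sign of every entry. MAC need not: if the median exceeds $C$, all its outputs are positive. When the mean and the median have opposite signs, the update may point uphill. The anchor is never clipped, so this error can grow with the gradient.

## III. Stability of Median Anchored Clipping

### A. The Expected Update

Following the approach of [4], [5], we average the nonlinearity over the noise.

**Definition 1.** For $v\in\mathbb R^d$, the *anchor bias* and the *transverse descent* are

$$
B(v)=\mathbb E\,\overline{\Psi(v+\xi)}-\bar v,\qquad D(v)=\tfrac1d(v-\bar v\mathbf 1)^\top\mathbb E\Psi(v+\xi).
$$

With $\psi(x)=\min\{|x|,\,x^2/(C+\tau)\}$, we measure the spread of $v$ by

$$
q(v)=\operatorname{avg}_i|v_i-\operatorname{med}(v)|,\qquad H(v)=\operatorname{avg}_i\psi\big(v_i-\operatorname{med}(v)\big).
$$

All four quantities are unchanged when a multiple of $\mathbf 1$ is added to $v$. Moreover,

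$$
\tfrac1d\,v^\top\mathbb E\Psi(v+\xi)=\bar v^2+\bar vB+D.\tag{3}
$$

Hence some shift of $v$ produces an uphill expected update exactly when $B^2>4D$. Two lemmas compare the bias with the descent.

**Lemma 1.** *There are constants $c_1,M_1>0$ such that, for all $d\ge13$, $C>0$ and $v$:*

*(a) $D\ge c_1CH$;*

*(b) $|B|\le6H+M_1\tau$;*

*(c) $|B|\lesssim_Q H$ if $q\le Q\tau$.*

*Proof:* See Appendix B. ∎

**Lemma 2.** *For every $\varepsilon>0$ there are $c_\varepsilon,d_\varepsilon>0$ such that, if $C\le c_\varepsilon\tau$ and $d\ge d_\varepsilon$, then for all $v$,*

$$
\mathbb E\big|\overline{\Psi(v+\xi)}-\bar v\big|\le(1+\varepsilon)\,D/C+\varepsilon\tau .
$$

*Proof:* See Appendix C. ∎

Lemma 2 is a noisy counterpart of the classical mean–median inequality $|\bar v-\operatorname{med}(v)|\le q(v)$; compare [10]. Its leading constant, one, is needed to locate the critical condition number exactly.

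### B. Convergence Analysis

**Assumption 1.** *The gradient of $f$ is $L$-Lipschitz, and $\Delta=f(w_0)-\inf f<\infty$.*

**Assumption 2.** *$\|\nabla f(w)\|_2\le G$ for all $w$.*

**Assumption 3.** *$f$ is $\mu$-strongly convex, with minimizer $w^*$ and condition number $\kappa=L/\mu$.*

Assumptions 2 and 3 are alternatives. We measure stationarity by

$$
\mathcal E(v)=\sum_i\min\{v_i^2,\ (C+\tau)|v_i|\}\ \ge\ \min\{\|v\|_2^2,\ (C+\tau)\|v\|_2\}.
$$

It equals $\|v\|_2^2$ when $\|v\|_\infty\le C+\tau$, which includes the regime of [3].

**Theorem 1.** *There is $c_0>0$ with the following property. Let Assumptions 1 and 2 hold, with $d\ge13$ and $G^2\le c_0dC(C+\tau)$. If $\eta_k=\eta\le c_0C/((C+\tau)L)$, then*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\,\mathcal E(\nabla f(w_k))\lesssim\frac{C+\tau}{C}\left[\frac{\Delta}{\eta K}+\eta L(dC^2+\tau^2)\right].\tag{4}
$$

**Theorem 2.** *There is $M_0$ with the following property. Let $d\ge13$, $L>0$ and $G^2\ge M_0\big(dC(C+\tau)+\tau^2\big)$. Then there are a convex $f$ satisfying Assumptions 1 and 2 and an initial model $w_0$ such that, for $\eta_k=\eta$,*

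$$
\lim_{\eta\to0}\mathbb P\big\{f(w_k)\to\infty\big\}=1 .
$$

*Proof of Theorems 1 and 2:* See Appendix D. ∎

**Remark 1.** For $G^2\ge2M_0\tau^2$, the two theorems match. The smallest safe threshold is

$$
C_*\asymp\min\{G/\sqrt d,\ G^2/(d\tau)\}.
$$

**Remark 2.** Take $\eta=\sqrt{\Delta/(LK(dC^2+\tau^2))}$, which is admissible for large $K$. For every safe threshold in $[\tau/\sqrt d,\tau]$, the bound (4) becomes $O(\tau\sqrt{dL\Delta/K})$. This has the order of the usual bound for gradient descent under Gaussian noise of scale $\tau$. It does not depend on $C$, which is consistent with the insensitivity reported in [3].

The residual printed in [3] has order $\eta^2$ because the last step there does not divide it by the descent coefficient. That division gives order $\eta$, as in (4).

We now remove the gradient bound.

**Theorem 3.** *For every $\kappa<3+2\sqrt2$ there are $c_\kappa,d_\kappa>0$ with the following property. Let Assumptions 1 and 3 hold, with $d\ge d_\kappa$ and $0<C\le c_\kappa\tau$, and let $w_0$ be arbitrary.*

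*(a) If $\eta_k=\eta\le c_\kappa C/((C+\tau)L)$, then (4) holds with a constant depending only on $\alpha$ and $\kappa$.*

*(b) If $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, then $w_k\to w^*$ almost surely.*

*Proof:* See Appendix E. ∎

**Theorem 4.** *Let $d\ge3$ and $f(w)=\frac12w^\top Aw$, where $A\succ0$ and $\operatorname{med}(A\mathbf 1)=-\sigma<0$. For all $C$ and $\tau$ there is $R<\infty$ with the following property. For any positive learning rates and $w_0=t_0\mathbf 1$ with $t_0>0$, with probability at least $1-R/t_0$,*

$$
\min_i w_{k,i}\ge\frac{t_0}2\prod_{j<k}(1+\sigma\eta_j)\quad\text{for all }k.\tag{5}
$$

*Such a matrix exists with condition number $\kappa$ whenever*

$$
\kappa>\kappa_d:=\frac{(\sqrt{2d}+\sqrt{d+1})^2}{d-1},\qquad\text{and}\qquad\lim_{d\to\infty}\kappa_d=3+2\sqrt2 .
$$

*Proof:* See Appendix F. ∎

**Remark 3.** Fix $\kappa\ne3+2\sqrt2$, take learning rates as in Theorem 3(b), and let $d$ be large. Then some threshold makes MAC globally convergent on all losses of condition number $\kappa$ if and only if $\kappa<3+2\sqrt2$. Entrywise clipping around zero converges on the losses of Theorem 4 [5], so the failure is due to the anchor.

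## IV. A Worked Example

Consider ridge regression with one sample and three parameters:

$$
f(w)=\tfrac12(4w_1-w_2-w_3)^2+\tfrac12\|w\|_2^2 .
$$

At $w=t\mathbf 1$, the gradient is $(9t,-t,-t)$. Without noise and for $t>9C/7$, MAC returns $(C-t,-t,-t)$. Its inner product with the gradient is $9Ct-7t^2<0$, and the update increases all three parameters. Theorem 4, with $\sigma=1$, shows that for large $t$ the growth continues forever with high probability, also under interference.

This example has $\kappa=19$. The condition number that suffices for explosion approaches its limit quickly:

| $d$ | 3 | 13 | 101 | 1001 | $\infty$ |
|---|---|---|---|---|---|
| $\kappa_d$ | 9.90 | 6.51 | 5.91 | 5.84 | 5.83 |

## V. Conclusion

MAC tolerates much smaller thresholds than its original analysis requires, and interference widens the safe range. Its anchor can nevertheless cause gradient explosion, and in high dimension no threshold prevents this globally beyond condition number $3+2\sqrt2$.

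Our convergence results assume odd $d$ and no fading, and their constants are not optimized. We leave open the boundary value of $\kappa$, as well as global convergence for $\kappa<3+2\sqrt2$ when $C/\tau$ is not small.

## Appendix

Appendix A collects facts about the noise and the median. Appendices B and C prove the two main lemmas, and Appendices D–F prove the theorems.

### A. Prerequisites

**Normalization.** Replacing $(f,C,\eta)$ by $(f/\tau,C/\tau,\eta\tau)$, we assume $\tau=1$. Put $\Lambda=C+1$. We use the normalized quantities

$$
\langle x,y\rangle=\operatorname{avg}_ix_iy_i,\qquad\|x\|^2=\langle x,x\rangle,\qquad\|x\|_1=\operatorname{avg}_i|x_i|,
$$

while $\|\cdot\|_2$ remains the Euclidean norm. For this inner product, $F=f/d$ has gradient $\nabla f$ and the same constants $L$ and $\mu$. Write $x^\perp=x-\bar x\mathbf 1$.

For a fixed $v$, set

$$
z=\bar v,\quad g=v+\xi,\quad m=\operatorname{med}(g),\quad r=\operatorname{clip}_C(g-m\mathbf 1),\quad W=m+\bar r,\quad S=\mathbb Er^\perp .
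$$

Then $\Psi(g)=W\mathbf 1+r^\perp$, $B=\mathbb EW-z$ and $D=\langle v,S\rangle$. Both $\|r^\perp\|$ and $\|S\|$ are at most $C$. Finally, let $e=\operatorname{avg}_i\psi(v_i)=\mathcal E(v)/(d\Lambda)$.

**Elementary inequalities.** The function $\psi$ is 2-Lipschitz, and $\psi(x+y)\le2\psi(x)+2\psi(y)$. For any $t$, at least half of the entries satisfy $|v_i-t|\ge|\operatorname{med}(v)-t|$. Hence

$$
H\le6\operatorname{avg}_i\psi(v_i-t),\qquad\operatorname{avg}_{i,j}\psi(v_i-v_j)\le4H.\tag{6}
$$

The first inequality and the Lipschitz bound give

$$
H(v)\le6H(g)+12\|\xi\|_1,\qquad H(g)\le6H(v)+12\|\xi\|_1.\tag{7}
$$

From $|x|\le\psi(x)+\sqrt{\Lambda\psi(x)}$ and Jensen's inequality,

$$
q\le H+\sqrt{\Lambda H},\qquad\|v\|_1\le e+\sqrt{\Lambda e}.\tag{8}
$$

In particular, $\psi(q)\le4H$. Since $|\operatorname{med}(v)|\le|z|+q$, we obtain

$$
e\le18H+4\psi(z).\tag{9}
$$

**The noise.** The stable density $p$ is smooth, even, positive and nonincreasing on $[0,\infty)$. At infinity, $p(x)\asymp|x|^{-1-\alpha}$ and $p'(x)=O(|x|^{-2-\alpha})$ [11]. Thus $\log p$ is Lipschitz and $\nu:=1+\mathbb E|\xi_1|$ is finite, where $\xi_1$ denotes one entry of $\xi$.

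Let $s(x)=\mathbb E\operatorname{sgn}(x+\xi_1)$ and $\lambda=1/(2p(0))$. The function $s$ is odd and $(1/\lambda)$-Lipschitz. On $[0,\infty)$ it is concave and equals $\mathbb P(|\xi_1|\le x)$.

**Lemma 3.** *If $\operatorname{avg}_is(x_i)=0$, then $|\bar x|\le\operatorname{avg}_ix_is(x_i)$.*

*Proof:* There is an independent $U>0$ such that $\xi_1/U$ is standard Cauchy [12, Prop. 1.3.1]. So $\frac2\pi\arctan t=\mathbb Es(tU)$ for $t>0$. Dividing by $t$ and letting $t\downarrow0$ gives $\mathbb EU=2\lambda/\pi$, by monotone convergence. Jensen's inequality now yields, for $y\ge0$,

$$
s(\lambda y)\ge\frac2\pi\arctan\frac{\pi y}2\ge\frac y{1+y}.
$$

The last step is the inequality $\tan\phi\le\phi/(1-2\phi/\pi)$ at $\phi=\frac\pi2\frac y{1+y}$.

Therefore $x\le xs(x)+\lambda s(x)$ for $x\ge0$. This also holds for $x<0$, since then $xs(x)\ge0$ and $\lambda s(x)\ge x$. Average it over the $x_i$, and then over the $-x_i$. ∎

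**The median.** Let $a_i\le b_i$ be the two middle values of $(g_j)_{j\ne i}$. They are independent of $g_i$, and $m$ is the projection of $g_i$ onto $[a_i,b_i]$. Let $\theta$ be the unique solution of $\operatorname{avg}_js(v_j-\theta)=0$, and put $Y_i=\max\{b_i-\theta,\theta-a_i\}$. Note that $|m-\theta|\le Y_i$.

**Lemma 4.** *Let $d\ge13$, and suppose that $|v_j|\le Q$ for all but at most $d/8$ indices. Put $T=2Q+64\nu$. For $i\ne k$ and every fixed value of $g_k$:*

*(a) $\mathbb P(b_i>x\mid g_k)$ and $\mathbb P(a_i<-x\mid g_k)$ are at most $(T/(2x))^{d/4}$ for $x\ge T$;*

*(b) $\mathbb E[b_i-a_i\mid g_k]\lesssim_Q1/d$;*

*(c) $|\theta|\le T$ and $\mathbb EY_i^2\lesssim_Q1/d$.*

*Proof:* Call $j$ *central* if $j\ne k$ and $|v_j|\le Q$. Any $n$ indices include at least $n-1-d/8\ge d/4$ central ones.

(a) If $b_i>x$, then $n$ entries exceed $x$, so at least $d/4$ central indices have $\xi_j>x/2$. A union bound over subsets gives probability at most $2^d(2\nu/x)^{d/4}\le(T/(2x))^{d/4}$. The bound for $a_i$ is symmetric.

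(b) Condition on $g_k$. Let $N(x)$ count the $j\ne i$ with $g_j\le x$, and let $N_j(x)$ be the same count without $j$. The absolutely continuous part of the law of $b_i$ has density

$$
\sum_{j\ne i,k}p(x-v_j)\,\mathbb P(N_j(x)=n)\ \ge\sum_{j\ne i\text{ central}}p(x-v_j)\,\mathbb P(N(x)=n,\ g_j>x).
$$

For $|x|\le T$, this is at least $\frac d4p(2T)\,\mathbb P(N(x)=n)$. The event $N(x)=n$ is $a_i\le x<b_i$. Integration shows that $[a_i,b_i]\cap[-T,T]$ has expected length at most $4/(dp(2T))$. By (a), the rest of $[a_i,b_i]$ has expected length $O(T2^{-d/4})$.

(c) The distribution function $\operatorname{avg}_j\mathbb P(g_j\le x)$ equals $1/2$ at $\theta$. It puts mass at most $1/8+1/64$ outside $[-T,T]$, so $|\theta|\le T$. On $[-T,T]$ its slope is at least $c=\frac78p(2T)$.

If $b_i>x$, then at most $(d+1)/2$ entries are at most $x$. For $\theta\le x\le T$, Hoeffding's inequality therefore gives

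$$
\mathbb P(b_i>x)\le\exp\!\big(-2(cd(x-\theta)-\tfrac12)_+^2/d\big).
$$

Together with (a), this yields $\mathbb E(b_i-\theta)_+^2\lesssim_Q1/d$. The argument for $a_i$ is symmetric. ∎

Lemma 4 implies $\mathbb Em^2\lesssim\|v\|_1^2+1/d$ for every $v$. If $\|v\|_1\ge1$, use (a) with $Q=8\|v\|_1$. Otherwise, use (c) with $Q=8$ and note that $|\theta|\lesssim|s(\theta)|\le\|v\|_1/\lambda$. By (8), it follows that

$$
\mathbb E\|\Psi(g)\|^2\lesssim\Lambda e+C^2+1/d\qquad\text{if }e\le\Lambda.\tag{10}
$$

### B. Proof of Lemma 1

By shift invariance, assume $\operatorname{med}(v)=0$.

**Part (a).** We use the identity

$$
\langle x,y^\perp\rangle=\tfrac12\operatorname{avg}_{i,j}(x_i-x_j)(y_i-y_j).
$$

Suppose that $\operatorname{med}(x)=0$, that all terms of this average are nonnegative, and that the $(i,j)$ term is at least $\zeta\psi(x_i)$ whenever $x_ix_j\le0$. Each $i$ has at least $d/2$ such partners $j$, so

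$$
\langle x,y^\perp\rangle\ge\tfrac\zeta4H(x).\tag{11}
$$

Apply this to $x=g-m\mathbf 1$ and $y=r$, with $\zeta=C$. Using (7) and $|r_i^\perp|\le2C$,

$$
D=\mathbb E\langle g,r^\perp\rangle-\mathbb E\langle\xi,r^\perp\rangle\ge\tfrac C4\mathbb EH(g)-2C\nu\ge\tfrac C{24}(H-60\nu).
$$

This proves (a) when $H\ge120\nu$.

For the remaining case, fix $i\ne j$. With the other entries fixed, write $r_i-r_j=\Gamma(g_i,g_j)$. The function $\Gamma$ is Lipschitz and antisymmetric. It is nondecreasing in its first argument, because both $m$ and $g_i-m$ are nondecreasing in $g_i$. Antisymmetry gives

$$
\mathbb E\Gamma(t+\xi_i,t+\xi_j)=0\quad\text{for all }t.\tag{12}
$$

Hence $(v_i-v_j)(S_i-S_j)\ge0$. If $v_i>0\ge v_j$, monotonicity also gives

$$
S_i-S_j\ge\int_0^{\min\{v_i,\Lambda/8\}}\mathbb E\,\partial_1\Gamma(t+\xi_i,\xi_j)\,dt.\tag{13}
$$

Let $H<120\nu$, and apply Lemma 4(a) with $Q=8q$ and $k=j$. Whatever the value of $g_j$, the event $[a_i,b_i]\subset[-T,T]$ has conditional probability at least $1/2$. We claim that the integrand in (13) is $\gtrsim C/\Lambda$.

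- Suppose $C\ge4T$. Then $t\le C/4$. With probability at least $1/4$, the above event holds and $|\xi_i|,|\xi_j|\le T$. Neither entry is then clipped, so $\partial_1\Gamma=1$.
- Suppose $C<4T$. By (8), $T\lesssim\sqrt{1+C}$, so $C$ and $T$ are bounded by constants. We have $\partial_1\Gamma=1$ when $t+\xi_i\in(b_i,b_i+C)$. This has probability at least $\frac12Cp(T+C+\Lambda)\gtrsim C$.

Thus $(v_i-v_j)(S_i-S_j)\gtrsim C\psi(v_i)$. The case $v_i<0\le v_j$ follows by changing signs. Applying (11) to $v$ and $S$ proves (a).

We record one more consequence of (12). Since $|\Gamma|\le2C$, for every $v$,

$$
|S_i-S_j|\le2C\int|p(x-v_i)-p(x-v_j)|\,dx\lesssim C\min\{1,|v_i-v_j|\}.
$$

Squaring, averaging, and using (6) and part (a), we get

$$
\|S\|^2\lesssim C^2H\lesssim CD\qquad\text{if }C\le1.\tag{14}
$$

**Part (b).** We have $|W-\bar g|\le\operatorname{avg}_i(|g_i-m|-C)_+\le1+H(g)$. Take expectations and use (7).

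**Part (c).** For $t\in[0,1]$, let $P_{ik}(t)$ be the probability that entry $i$ of $tv+\xi$ is the median and entry $k$ is clipped. The function $W$ is Lipschitz and piecewise linear. Where the median has index $J$, its derivative in direction $v$ is

$$
z+\operatorname{avg}_k\,1_{\{k\text{ is clipped}\}}(v_J-v_k).
$$

At $t=0$, its expectation vanishes by symmetry. Integrating and symmetrizing gives

$$
B=\frac1{2d}\int_0^1\sum_{i\ne k}(P_{ik}-P_{ki})(v_i-v_k)\,dt.\tag{15}
$$

Put $x=|v_i-v_k|$. Exchanging the locations $tv_i$ and $tv_k$ turns $P_{ik}$ into $P_{ki}$. Since $\log p$ is Lipschitz, it changes the joint density by a factor $e^{O(x)}$. Therefore

$$
|P_{ik}-P_{ki}|\lesssim\min\{1,x\}\max\{P_{ik},P_{ki}\}.
$$

Lemma 4(b) applies to $tv$ with parameter $8Q$. It gives $P_{ik}\le p(0)\mathbb E(b_i-a_i)\lesssim_Q1/d$.

If $x\le C/2$, the event defining $P_{ik}$ also forces $|\xi_k|>C/4$ or $|\xi_i|>C/4$. The conditional form of Lemma 4(b) then gives

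$$
P_{ik}\lesssim_Q\frac1d\big[\mathbb P(|\xi_k|>C/4)+p(C/4)\big]\lesssim\frac1{dC},
$$

and hence $P_{ik}\lesssim_Q1/(d\Lambda)$. If $x>C/2$, we use instead $\min\{x,x^2\}\le3\psi(x)$.

In both cases, the summand in (15) has absolute value $\lesssim_Q\psi(x)/d$. Now (6) proves (c). ∎

### C. Proof of Lemma 2

Assume $\operatorname{med}(v)=0$ and $C\le1$.

**Large spread.** Since $q(x)=\min_t\|x-t\mathbf 1\|_1$, we have $|q(g)-q|\le\|\xi\|_1$. Also $|m-\bar g|\le q(g)$. Hence $|m-z|\le q+2\|\xi\|_1$ and

$$
\mathbb E|W-z|\le q+2\nu+1.
$$

Almost surely, the signs of the $g_i-m$ sum to zero. Moreover, $r_i=C\operatorname{sgn}(g_i-m)$ unless $g_i\in(a_i-C,a_i)\cup(b_i,b_i+C)$, which has probability at most $C/\lambda$. So $\mathbb E|\bar r|\le C^2/\lambda$.

Using $\langle g-m\mathbf 1,r\rangle\ge Cq(g)-C^2$ and $|\bar r|\le C$, we obtain

$$
D=\mathbb E\big[\langle g-m\mathbf 1,r\rangle-\langle\xi,r\rangle+(m-z)\bar r\big]\ge C\big[(1-C/\lambda)q-4\nu-1\big].
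$$

Require $(1+\varepsilon)(1-C/\lambda)\ge1+\varepsilon/2$. The lemma then holds for all $q\ge Q$, where $Q$ depends only on $\varepsilon$ and $\alpha$.

**Bounded spread.** Let $q\le Q$. If $|g_i-\theta|>C+Y_i$, then $r_i=C\operatorname{sgn}(g_i-\theta)$. Since $Y_i$ is independent of $g_i$, Lemma 4(c) gives

$$
|\mathbb Er_i/C-s(v_i-\theta)|\le4p(0)(C+\mathbb EY_i)\lesssim_QC+d^{-1/2}.
$$

Recall that $D=\operatorname{avg}_i(v_i-z)\mathbb Er_i$, and note that $\operatorname{avg}_i|v_i-z|\le2Q$. By Lemma 3 and the definition of $\theta$,

$$
|z-\theta|\le\operatorname{avg}_i(v_i-z)s(v_i-\theta)\le D/C+O_Q(C+d^{-1/2}).
$$

Finally, $\mathbb E|W-\theta|\le C+\mathbb EY_1\lesssim_QC+d^{-1/2}$. The two errors total at most $\varepsilon$ when $C$ is small and $d$ is large. ∎

### D. Proofs of Theorems 1 and 2

**Theorem 1.** Let $v=\nabla f(w)$ and take $c_0\le1$. The hypothesis gives $e\le\|v\|^2/\Lambda\le c_0C$, so $H\le6c_0C$ by (6). We claim that $B^2\le D$ when $c_0$ is small.

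If $CH\ge4M_1^2/c_1$, then Lemma 1(a) and (b) give

$$
B^2\le72H^2+2M_1^2\le(432c_0+c_1/2)CH\le D.
$$

Otherwise $CH$ is bounded, and so is $H$, because $H^2\le6CH$. By (8), $q$ is bounded by a constant independent of $c_0$. Lemma 1(c) gives $B^2\lesssim H^2\le6c_0CH$, and the claim follows again.

By (3), Lemma 1(a), (9) and $z^2\ge C\psi(z)$,

$$
\langle v,\mathbb E\Psi(g)\rangle\ge\tfrac12(z^2+D)\gtrsim Ce.
$$

Let $w^+=w-\eta\Psi(g)$. Smoothness and (10) show that, for $\eta L\le c_0C/\Lambda$ and small $c_0$,

$$
\mathbb EF(w^+)\le F(w)-c\,\eta Ce+O\big(\eta^2L(C^2+1/d)\big)\tag{16}
$$

with a constant $c>0$. Sum over the rounds and multiply by $d\Lambda/(c\eta CK)$ to obtain (4). ∎

**Theorem 2.** Let $j=\lceil dC/(16\Lambda)\rceil\le d/8$ and $\varphi=j/d$. Then $C\le16\varphi\Lambda$ and $\varphi\le C/\Lambda+1/d$. Let $u$ have $j$ entries equal to $M\Lambda$ and all others zero, so that $\bar u=M\varphi\Lambda$.

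Starting from the zero vector, raise these $j$ entries one at a time. Each step raises the noisy median by at most the corresponding $b_i-a_i$. Lemma 4(b), with $Q=1$, therefore gives

$$
0\le\mathbb E\operatorname{med}(u+\xi)\lesssim\varphi,
$$

uniformly in $M$. Hence $|\mathbb EW|\lesssim\varphi\Lambda$ at $u$. For a large enough constant $M>512$,

$$
\bar u/2\le|B(u)|\le2\bar u,\qquad D(u)\le2C\bar u\le32\bar u^2/M<B(u)^2/4.
$$

Set $v=u^\perp-\frac12B(u)\mathbf 1$. By (3), $v^\top\mathbb E\Psi(v+\xi)<0$. Also

$$
\|v\|_2^2\le2d\varphi M^2\Lambda^2\lesssim dC\Lambda+1,
$$

so $\|v\|_2\le G$ if $M_0$ is large.

Let $x_0=\|v\|_2^2/L$ and $f(w)=\phi(v^\top w)$, where $\phi(0)=0$ and $\phi'(x)=\operatorname{clip}_1(x/x_0)$. This loss is convex and satisfies Assumptions 1 and 2. Its gradient equals $v$ wherever $v^\top w\ge x_0$. Choose $w_0$ with $v^\top w_0=2x_0$.

The random walk $Z_k=-\sum_{l<k}v^\top\Psi(v+\xi_l)$ has integrable steps with positive mean. So $Z_k\to\infty$ and $\inf_kZ_k>-\infty$ almost surely. On the event $\eta\inf_kZ_k\ge-x_0$, induction gives $v^\top w_k=2x_0+\eta Z_k$ for all $k$, and $f(w_k)\to\infty$. The probability of this event tends to one as $\eta\to0$. ∎

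### E. Proof of Theorem 3

The loss need not decrease in expectation, so we construct a different potential. Put

$$
\beta=\frac{\kappa-1}{2\sqrt\kappa},\qquad\gamma=\frac{1+\beta}2,\qquad\delta=\frac{1-\beta}2 .
$$

The hypothesis $\kappa<3+2\sqrt2$ is equivalent to $\beta<1$.

**1) Gradients along $\mathbf 1$.** Let $x=\nabla f(w)-\nabla f(w-t\mathbf 1)$. By [13, Thm. 2.1.12],

$$
t\bar x\ge\frac{\mu Lt^2+\|x\|^2}{\mu+L}\ge\frac{2\sqrt{\mu L}}{\mu+L}|t|\,\|x\|.
$$

Rearranging gives the Kantorovich-type angle bound

$$
\|x^\perp\|\le\beta|\bar x|.\tag{17}
$$

**2) The potential.** For $\rho\ge0$, define

$$
F_\rho(w)=\min_t\{F(w-t\mathbf 1)+\rho|t|\}.
$$

This is the Pasch–Hausdorff envelope [14], taken only in direction $\mathbf 1$. It is convex, and $\min F\le F_\rho\le F$.

Let $t_\rho$ be the minimizer. Keeping $t=t_\rho$ fixed gives

$$
F_\rho(w+h)\le F_\rho(w)+\langle\nabla f(w-t_\rho\mathbf 1),h\rangle+\tfrac L2\|h\|^2.\tag{18}
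$$

So $\nabla F_\rho(w)=\nabla f(w-t_\rho\mathbf 1)$. The optimality condition for $t_\rho$ gives

$$
\overline{\nabla F_\rho(w)}=\operatorname{clip}_\rho\big(\overline{\nabla f(w)}\big).\tag{19}
$$

By (14), we can fix $\rho\in(0,1/2]$, depending only on $\alpha$ and $\kappa$, such that $\frac\rho{2C}\|S\|^2\le\frac\delta4D$ whenever $C\le1$. For $C\le\rho$, define

$$
V=(1-\omega)F_0+\omega F_\rho,\qquad\omega=\gamma C/\rho .
$$

Fix $w$. Write $v=\nabla f(w)$, $v^0=\nabla F_0(w)$ and $\chi=\min\{|z|,z^2/(2\rho)\}$. We have

$$
|z|\,\|S\|\le C\chi+\tfrac\delta4D.
$$

This follows from $\|S\|\le C$ if $|z|\ge2\rho$, and from Young's inequality otherwise. By (17) and (19), $v^0$ has mean zero and $\|v^\perp-v^0\|\le\beta|z|$. Therefore

$$
\langle v^0,S\rangle\ge(1-\tfrac\delta4)D-\beta C\chi.\tag{20}
$$

Since $\chi\ge\psi(z)$, Lemma 1(a) and (9) give a constant $c_2=c_2(\alpha,\kappa)>0$ with

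$$
\tfrac\delta2D+\delta C\chi\ge c_2Ce.\tag{21}
$$

We now prove (16) with $V$ in place of $F$, at every $w$.

**3) Small gradients.** Both $|z|$ and $q$ are at most $\|v\|_1\le e+\sqrt{2e}$. When $q\le1$, Lemma 1 gives $C|B|\lesssim D$. Hence there is $e_0=e_0(\alpha,\kappa)\in(0,1]$ such that $e\le e_0$ implies $|z|\le\rho$ and $\omega|zB|\le D/4$.

In this case, $\nabla F_\rho(w)=v$ and $\omega z^2=2\gamma C\chi$. By (3), (20) and $2\gamma-\beta=1$,

$$
\langle\nabla V(w),\mathbb E\Psi(g)\rangle=(1-\omega)\langle v^0,S\rangle+\omega(D+z^2+zB)\ge\tfrac12D+C\chi\ge c_2Ce.
$$

Together with (18) and (10), this gives (16) for $V$, provided that $\eta L\le c_\kappa C/\Lambda$ with $c_\kappa$ small.

**4) Large gradients.** Let $e>e_0$ and $\eta L\le1/2$. Split the update into three moves:

$$
w\ \longrightarrow\ w'=w-\eta z\mathbf 1\ \longrightarrow\ w''=w-\eta W\mathbf 1\ \longrightarrow\ w^+=w''-\eta r^\perp .
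$$

Along the first move, $\overline{\nabla f}$ keeps the sign of $z$ and has magnitude at least $|z|/2$. By (19),

$$
V(w')\le V(w)-\eta\gamma C\chi .
$$

Also by (19), $V$ is $\gamma C$-Lipschitz in direction $\mathbf 1$. Thus

$$
V(w'')\le V(w')+\eta\gamma C|W-z| .
$$

For the last move, $\nabla F_0(w'')=v^0$. By (17) and (19), $\|\nabla F_\rho(w'')^\perp-v^0\|\le\rho$. So (18) gives

$$
V(w^+)\le V(w'')-\eta\langle v^0,r^\perp\rangle+2\eta C^2 .
$$

Add the three bounds and take expectations. Apply (20), and apply Lemma 2 with $\varepsilon=\min\{\delta,c_2e_0\}/4$. Since $\gamma-\beta=1-\gamma=\delta$,

$$
\begin{aligned}
\frac{\mathbb EV(w^+)-V(w)}\eta&\le-(\gamma-\beta)C\chi-\big(1-\tfrac\delta4-\gamma(1+\varepsilon)\big)D+\varepsilon C+2C^2\\
&\le-\delta C\chi-\tfrac\delta2D+C(\varepsilon+2C).
\end{aligned}
$$

If $C\le c_2e_0/8$, then (21) bounds this by $-c_2Ce/2$. So (16) holds for $V$ in this case too.

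The constants were chosen in the order $\rho,c_2,e_0,\varepsilon$, and then $c_\kappa,d_\kappa$. All depend only on $\alpha$ and $\kappa$.

**5) Conclusion.** Since $\min F\le V\le F$, summing the one-step bound proves (a).

For (b), we use the Robbins–Siegmund theorem [15]. It states that if $X_k,U_k\ge0$ are adapted and $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k-U_k+\zeta_k$, with summable $\zeta_k\ge0$, then $X_k$ converges and $\sum U_k<\infty$ almost surely.

Apply it to $X_k=V(w_k)-\min F$, from a round after which all learning rates are admissible. Then $X_k$ converges and $\sum_k\eta_k\mathcal E(\nabla f(w_k))<\infty$. Since $\sum\eta_k=\infty$, a subsequence of the gradients tends to zero. By strong convexity, the corresponding iterates tend to $w^*$, so the limit of $X_k$ is zero.

It follows that $F_\rho(w_k)\to\min F$. By the definition of $F_\rho$, this forces $t_\rho(w_k)\to0$ and $w_k-t_\rho(w_k)\mathbf 1\to w^*$. Hence $w_k\to w^*$. ∎

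### F. Proof of Theorem 4

**Growth.** Let $m_k$ and $r_k$ be the median and the clipped residual in round $k$. Write $w_k=t_k\mathbf 1+y_k$, where

$$
t_{k+1}=t_k-\eta_km_k,\qquad y_{k+1}=y_k-\eta_kr_k,\qquad y_0=0 .
$$

Put $T_k=\sum_{j<k}\eta_j$ and $\Pi_k=\prod_{j<k}(1+\sigma\eta_j)$. Then $\|y_k\|_\infty\le CT_k\le C\Pi_k/\sigma$.

The median is odd, positively homogeneous and 1-Lipschitz for $\|\cdot\|_\infty$. With $M=C\|A\|_{\infty\to\infty}$, this gives

$$
t_{k+1}\ge(1+\sigma\eta_k)t_k-\eta_k(MT_k+\|\xi_k\|_\infty).
$$

Hence $t_k\ge\Pi_k(t_0-Z)$ for all $k$, where

$$
Z=\sum_{k\ge0}\frac{\eta_k(MT_k+\|\xi_k\|_\infty)}{\Pi_{k+1}} .
$$

The identity $\sigma\eta_k/\Pi_{k+1}=1/\Pi_k-1/\Pi_{k+1}$ gives $\sum_{k\ge j}\eta_k/\Pi_{k+1}\le1/(\sigma\Pi_j)$. Exchanging the order of summation in the term containing $T_k$, we get

$$
\mathbb EZ\le R_0:=M/\sigma^2+\mathbb E\|\xi_0\|_\infty/\sigma .
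$$

This bound does not depend on the learning rates. Every entry of $w_k$ is at least $\Pi_k(t_0-Z-C/\sigma)$. Markov's inequality proves (5) with $R=2(R_0+C/\sigma)$.

**Construction.** Let $x$ have $n+1$ entries equal to $-\sqrt{n/(n+1)}$ and $n$ entries equal to $\sqrt{(n+1)/n}$. Then $\mathbf 1$ and $x$ are orthonormal for $\langle\cdot,\cdot\rangle$.

Put $\beta=(\kappa-1)/(2\sqrt\kappa)$ and $h=2\mu L/(\mu+L)$. On the span of $\mathbf 1$ and $x$, let $A$ have the matrix

$$
h\begin{pmatrix}1&\beta\\ \beta&1+2\beta^2\end{pmatrix}
$$

in this basis, and let $A=\mu I$ on the orthogonal complement. The block has trace $\mu+L$ and determinant $\mu L$, so $A$ is positive definite with condition number $\kappa$.

Since $A\mathbf 1=h(\mathbf 1+\beta x)$,

$$
\operatorname{med}(A\mathbf 1)=h\Big(1-\beta\sqrt{n/(n+1)}\Big).
$$

This is negative exactly when $\beta^2>(d+1)/(d-1)$. Because $\sqrt\kappa=\beta+\sqrt{1+\beta^2}$, that condition is $\kappa>\kappa_d$. ∎
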